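\documentclass{article}
\usepackage{natbib}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\def\Rset{\mathbb R}
\def\C{\mathcal C}
\def\F{\mathcal F}
\def\Part{\mathcal P}
\def\Vcl{\mathcal V}
\def\Nik{\mathcal N}
\def\Pr{\mathbb P}
\def\Q{\mathbb Q}
\def\E{\mathbb E}
\def\X{\mathbf X}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\uu{\mathbf u}
\def\rr{\mathbf r}
\def\eps{\varepsilon}
\newcommand\ind[1]{\mathbf{1}_{#1}}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords: }} #1}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Accuracy--Interpretability Frontier of Data-Dependent Coverings}
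\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covering estimator is described by $m$ overlapping rules and predicts the empirical mean on each of the $N$ cells that they generate. We determine how its best possible risk depends on $m$ and on the sample size $n$. The main step is a sharp inequality. If the regression function jumps across an oblique hypersurface of $[0,1]^d$, $d\ge3$, then every collection of rules with squared approximation error $\eps$ satisfies $mN^{d-2}\ge c\,\eps^{-(d-1)^2}$. If each rule leaves out at least one feature, the collection generates as many cells as a regular histogram, up to a constant. The proof uses the hypergraph removal lemma.

It follows that, when $m$ is a power of $n$, the optimal risk over monotone functions is of order $\max\{m^{-1},(mn^{d-2})^{-1/(d^2-d-1)},n^{-1/d}\}$. We also find the optimal risk, up to logarithms, over bounded Besov balls $B^s_{p,\infty}$ with $s\le1$. The number of rules needed for the minimax rate jumps from $n^{1/(2s+d)}$ to $n^{d/(2s+d)}$ as $p$ falls below $2$. One deterministic polynomial-time algorithm attains all these rates without knowing the smoothness or the noise variance.
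\end{abstract}

\keywords{Nonparametric regression, Data-dependent covering, Interpretable learning, Minimax rates, Hypergraph removal lemma.}

\section{Introduction}

Fix $d\ge2$ and let $(\X,Y)$ take values in $[0,1]^d\times\Rset$, with
\[
Y=g^*(\X)+Z .
\]
We write $\Q$ for the law of $\X$ and work under three hypotheses:
\begin{itemize}
\item[(H1)] $Z$ is centered, independent of $\X$, and has variance $\sigma^2>0$;
\item[(H2)] $|g^*|\le1/2$ and $|Z|\le1/2$;
\item[(H3)] $\Q$ has a density that is bounded above and bounded away from zero.
\end{itemize}
We observe $n$ independent copies $(\X_k,Y_k)$ of $(\X,Y)$. The excess risk and the empirical risk of a function $f$ are
\[
\ell(f)=\int(f-g^*)^2\,d\Q,\qquad \mathcal L_n(f)=\frac1n\sum_{k=1}^n\big(f(\X_k)-Y_k\big)^2 .
\]
The Lebesgue measure of a set $B$ is $|B|$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d$, on the laws of $\X$ and $Z$, and on the function or class under study. They never depend on $n$ or on the rules.

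\subsection{Rule-based estimators and generated partitions}

A \emph{rule} is a box $\rr=I_1\times\dots\times I_d$ whose sides $I_i$ are intervals of $[0,1]$. Its \emph{length} is the number of sides other than $[0,1]$. The following estimator is due to \citet{Margot18,Margot19}.

\begin{definition}
Let $\C$ be a finite collection of rules. Two points lie in the same \emph{cell} if they belong to exactly the same rules of $\C$. The cells form the \emph{generated partition} $\Part(\C)$. The \emph{covering estimator} $g_{n,\C}$ is $0$ on cells without observations and outside the union of the rules. On every other cell it is the mean of the responses observed there.
\end{definition}

Three numbers describe a collection: its number of rules, its number of cells and its approximation error,
\[
m(\C)=\#\C,\qquad N(\C)=\#\Part(\C),\qquad b(\C)=\min_f\ell(f),
\]
where $f$ ranges over the functions that are constant on cells. In particular $\ell(g_{n,\C})\ge b(\C)$. The interpretability index of \citet{Margot19} is the total length of the rules. It lies between $m(\C)-1$ and $d\,m(\C)$, so we simply count rules.

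\subsection{Interpretability against accuracy}

The appeal of coverings is that few rules can generate many cells. \citet{Margot19} prove that covering estimators are consistent under conditions that can be checked rule by rule. Through examples and experiments they argue that overlap improves the trade-off between accuracy and interpretability. They leave open the parsimony of the rules, the rates of convergence, and the design of a deterministic generator. Behind these questions is a single one: \emph{what is the smallest risk that $m$ overlapping rules can achieve with $n$ observations?}

Much is known when rules do not overlap. Adaptive dyadic partitions go back to \citet{Birman67}, and penalized trees attain or nearly attain minimax rates on many classes \citep{Donoho97,Chatterjee21,Xu26}. \citet{Tan22} prove lower bounds for leaf-averaging trees. At the other extreme are decision tables \citep{Kohavi95}, where about $dq$ rules of length one generate a grid of $q^d$ cells. A tree puts its cells only where they are needed, but spends a rule on each. A grid spends few rules, but most of its cells may be useless, and each one adds variance. One could hope that a well-chosen covering has both advantages. Arguments for trees cannot decide this, because generated cells need not be convex or even connected.

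We answer the question for functions with jumps, for monotone functions and for Besov balls. Section~\ref{sec:main} states the results. Theorem~\ref{th:geo} gives the exact rate at which rules can be exchanged for cells, and Theorems~\ref{th:edge} and~\ref{th:besov} give the optimal risks. The lower bounds hold even if the rules are chosen with knowledge of both the sample and $g^*$. The theorems are proved in Section~\ref{sec:proof}, and auxiliary propositions in the appendix. Section~\ref{sec:illus} describes the computation and some examples.

\section{Optimal prediction under a budget of rules}\label{sec:main}

\subsection{Rules, cells and approximation error}

\subsubsection{Definitions}

\begin{definition}\label{def:edge}
The function $g^*$ has an \emph{edge} at $\z\in(0,1)^d$ if, in a neighborhood of $\z$,
\[
g^*=g_0+g_1\ind{\{\Phi>0\}},
\]
where $g_0$ and $g_1$ are continuous, $g_1(\z)\ne0$, $\Phi$ is continuously differentiable, $\Phi(\z)=0$, and no partial derivative of $\Phi$ vanishes at $\z$.
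\end{definition}

A jump across a sphere, or across the hyperplane $x_1+\dots+x_d=d/2$, is an example. For a dyadic cube $D$, let $\omega_D(g)$ be the oscillation of $g$ on the closure of $D$.

\begin{definition}
Fix $V\ge d$. The class $\Vcl$ consists of the measurable functions $g$ with $|g|\le1/2$ such that, for every $h\in\{1,\frac12,\frac14,\dots\}$,
\begin{equation}\label{eq:V}
\sum_{D\text{ dyadic of side }h}\omega_D(g)\le Vh^{1-d}.
\end{equation}
\end{definition}

This class contains all coordinatewise nondecreasing functions bounded by $1/2$. Indeed, their oscillations telescope along each diagonal chain of cubes, and there are at most $dh^{1-d}$ chains. For $V$ large enough, it also contains any given function bounded by $1/2$ that is Lipschitz on each of finitely many Lipschitz domains partitioning the cube.

\subsubsection{The cost of saving rules}

\begin{theorem}\label{th:geo}
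Let $d\ge3$.
\begin{enumerate}
\item If $g^*$ has an edge, then every nonempty collection $\C$ satisfies
\begin{equation}\label{eq:main}
m(\C)\,N(\C)^{d-2}\,b(\C)^{(d-1)^2}\ge c,
\end{equation}
as well as $m(\C)\,b(\C)\ge c$ and $N(\C)\,b(\C)^{d-1}\ge c$.
\item If moreover all rules have length at most $d-1$, then $N(\C)\,b(\C)^d\ge c$.
\item Conversely, let $g^*\in\Vcl$, and let $1/\eps$ and $L$ be powers of two with $1\le L\le1/\eps$. There is a covering with
\[
b(\C)\le C\eps,\qquad m(\C)\le C\eps^{1-d}L^{2-d},\qquad N(\C)\le C\eps^{1-d}L .
\]
\end{enumerate}
\end{theorem}

Thus \eqref{eq:main} is sharp all the way from trees ($L=1$) to grids ($L=1/\eps$). At a given error, dividing the number of rules by $L^{d-2}$ multiplies the number of cells by $L$, and no arrangement of boxes does better. By Part~2, short rules cannot concentrate their cells near an edge, however many of them are used.

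\begin{remark}\label{rem:additive}
If $g^*$ has an edge, every linear combination $f$ of $m$ box indicators has $\ell(f)\ge c\,m^{-1/(d-1)}$; see the end of Section~\ref{sec:approx}. This is the benchmark for trees, forests and rule ensembles \citep{Friedman08} with $m$ leaves or rules in total.
\end{remark}

\subsection{Rates of data-dependent covering algorithms}

\subsubsection{Nested grids}

The optimal coverings are of a kind familiar from adaptive mesh refinement \citep{Berger84}.

\begin{definition}
A \emph{nested grid} is obtained from $\{[0,1]^d\}$ by repeating the following step. Choose a current cell $D$ and a power of two $L\ge2$. Add the $d(L-1)$ rules $\{\x\in D:x_i<v\}$, where $1\le i\le d$ and $v$ runs over the points that cut the $i$th side of $D$ into $L$ equal parts.
\end{definition}

A step replaces $D$ by $L^d$ dyadic cubes and leaves the other cells unchanged. Let $\mathbb T_{n,m}$ be the set of nested grids with at most $m$ rules whose cells have volume at least $1/n$. The \emph{nested grid estimator} is $\hat g_{n,m}=g_{n,\hat\C}$, where
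\begin{equation}\label{eq:algo}
\hat\C\in\operatorname*{arg\,min}_{\C\in\mathbb T_{n,m}}\Big\{\mathcal L_n(g_{n,\C})+\lambda\,\frac{N(\C)}n\Big\}
\end{equation}
and $\lambda$ is a large enough absolute constant. It satisfies an oracle inequality of the usual type \citep{Barron99}.

\begin{proposition}\label{prop:oracle}
$\displaystyle\E\,\ell(\hat g_{n,m})\le8\min_{\C\in\mathbb T_{n,m}}\{b(\C)+\lambda N(\C)/n\}$.
\end{proposition}

\subsubsection{Main results}

For a class $\F$, the \emph{frontier} is
\[
R_n(m,\F)=\inf_{\C_n}\ \sup_{g^*\in\F}\E\,\ell(g_{n,\C_n}),
\]
where $\C_n$ ranges over all data-dependent collections of at most $m$ rules. In the next two theorems $m=\lfloor n^a\rfloor$ for a fixed $a>0$, and $n$ is large.

\begin{theorem}\label{th:edge}
Let $d\ge3$ and
\[
\rho_{\rm e}(a)=\min\Big\{a,\ \frac{a+d-2}{d^2-d-1},\ \frac1d\Big\}.
\]
\begin{enumerate}
\item For every $g^*\in\Vcl$, $\E\,\ell(\hat g_{n,m})\le Cn^{-\rho_{\rm e}(a)}$.
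\item Suppose that $g^*$ has an edge near which $|g^*|$ is bounded away from zero. If $a<1-1/d$, then with probability tending to one, every collection $\C$ of at most $m$ rules satisfies
\[
\ell(g_{n,\C})\ge c\,n^{-\rho_{\rm e}(a)} .
\]
\item For the same $g^*$ and $a<d/(d+1)$, with probability tending to one, every collection of at most $m$ rules of length at most $d-1$ satisfies
\[
\ell(g_{n,\C})\ge c\,n^{-\min\{a,\,1/(d+1)\}}.
\]
\item For every $a>0$, $R_n(m,\Vcl)\asymp n^{-\rho_{\rm e}(a)}$. The same holds for the subclass of coordinatewise nondecreasing functions.
\end{enumerate}
\end{theorem}

The condition on $|g^*|$ prevents the default prediction $0$ from being right by accident. The rate in Part~3 is that of a regular grid, whose rules have length one.

For $0<s\le1$ and $1\le p\le\infty$, let $\Nik^s_p$ be the set of functions with $|g|\le1/2$ and
\[
\|g(\cdot+\uu)-g\|_p\le\|\uu\|^s\qquad\text{for all }\uu\in\Rset^d,
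\]
the norm being taken on the set where both terms are defined. This is a ball of the Besov space $B^s_{p,\infty}$ if $s<1$, and of its first-difference version if $s=1$. The case $s=p=1$ is a ball of bounded variation. Put
\[
\kappa=\frac2p-1,\qquad t=2s-d\kappa,\qquad
\rho^*=\begin{cases}2s/(2s+d)&\text{if }t\ge0,\\ sp/d&\text{if }t<0.\end{cases}
\]
The unconstrained minimax exponent is $\rho^*$. For this classical fact alone we need the noise to be regular:
\begin{itemize}
\item[(H4)] the squared Hellinger distance between the laws of $Z$ and $Z+v$ is at most $Cv^2$.
\end{itemize}
The density $2\cos^2(\pi z)$ on $[-1/2,1/2]$ is an example.

\begin{theorem}\label{th:besov}
Assume (H4). If $p\ge2$, then
\[
R_n(m,\Nik^s_p)\asymp\max\{m^{-2s},\,n^{-2s/(2s+d)}\}.
\]
If $p<2$, then $R_n(m,\Nik^s_p)$ equals $n^{-\rho(a)}$ up to a power of $\log n$, where $\rho=\max\{\rho_1,\rho_2\}$,
\[
\rho_1(a)=\min\Big\{spa,\ \frac{sp}{sp+d}\Big\},
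\]
\[
\rho_2(a)=\begin{cases}
\min\Big\{(t+\kappa)a,\ \dfrac{t+d\kappa a}{t+d},\ \rho^*\Big\}&\text{if }t\ge0,\\[3mm]
\min\Big\{\dfrac{spa}{d-sp},\ \rho^*\Big\}&\text{if }t<0 .
\end{cases}
\]
In both cases the upper bound is attained by $\hat g_{n,m}$.
\end{theorem}

Reading off where these exponents stop increasing gives the number of rules that full accuracy requires.

\begin{corollary}\label{cor:budget}
The smallest $a$ for which coverings reach the minimax exponent is $1/(2s+d)$ on $\Nik^s_p$ with $p\ge2$, it is $1-\rho^*$ on $\Nik^s_p$ with $p<2$, and it is $1-1/d$ on $\Vcl$ for $d\ge3$.
\end{corollary}

In the last two cases a dyadic partition with $n^a$ cells already reaches that exponent. So at the minimax rate, overlap reduces the number of rules to its $d$th root if $p\ge2$, and saves no power of $n$ otherwise. The same threshold $p=2$ separates linear from nonlinear estimation \citep{Donoho98}.

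The method also extends the rate in the lower bound of \citet{Tan22} from trees to all coverings. In particular, nonconvex cells do not help on linear functions.

\begin{proposition}\label{prop:smooth}
Suppose that $g^*$ is continuously differentiable near an interior point at which no partial derivative vanishes. For $n$ large, every collection $\C$ chosen independently of the sample satisfies $\E\,\ell(g_{n,\C})\ge c\,n^{-2/(d+2)}$.
\end{proposition}

\section{Proofs of Theorems~\ref{th:geo}, \ref{th:edge} and~\ref{th:besov}}\label{sec:proof}

We count cells by measuring the set of points that lie near a corner. An accurate collection must place corners all along an edge. If it has few rules, the removal lemma shows that corners also fill a fixed proportion of a much thicker layer around the edge.

\subsection{Corners of the generated partition}

For a point $\x$, let $B(\x)$ be the intersection of $[0,1]^d$ with all the rules of $\C$ that contain $\x$. The \emph{corner set} $G_\eps=G_\eps(\C)$ consists of the points $\x$ such that, for every $i$, the coordinate $x_i$ is within $\eps$ of an endpoint of the $i$th side of $B(\x)$.

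Say that a box is an \emph{$i$-witness} for $\x$ if it contains $\x$ and its $i$th side has an endpoint within $\eps$ of $x_i$. Then $\x\in G_\eps$ if and only if, for every $i$, some member of $\C\cup\{[0,1]^d\}$ is an $i$-witness for $\x$. The box $B(\x)$ is the same for all points of a cell $A$, and it contains $A$. Therefore
\begin{equation}\label{eq:cell}
|A\cap G_\eps|\le(2\eps)^d,\qquad\text{and so}\qquad N(\C)\ge(2\eps)^{-d}|G_\eps| .
\end{equation}
If $\C$ has at most $m$ rules, with $m\ge1$, looking at $1$-witnesses gives
\begin{equation}\label{eq:faces}
|G_\eps|\le2\eps(m+1)\le4m\eps .
\end{equation}

For a bounded real or complex function $F$, define the mixed difference
\[
\Delta F(\x,\y)=\sum_{S\subseteq\{1,\dots,d\}}(-1)^{\#S}F(\y_S,\x_{S^c}),
\]
a signed sum over the vertices of the box spanned by $\x$ and $\y$. For a cube $D$, let $\iota_D(F)$ be the mean of $|\Delta F(\x,\y)|$ when $\x$ and $\y$ are independent and uniform on $D$. This seminorm vanishes on constants and is at most $2^d$ times the mean of $|F|$ on $D$.

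Mixed differences of a box only detect its vertices, a fact already used by \citet{Roth54}. The next lemma extends this to arbitrary functions of the rules.

\begin{lemma}\label{lem:corner}
Let $D\subseteq[0,1]^d$ be a cube of side $\eps$, let $|F|\le1$ on $D$, and let $f$ be constant on the cells of $\C$. Then
\[
\iota_D(F)\le\frac{2^d}{|D|}\int_D|F-f|+4^d\,\frac{|G_\eps\cap D|}{|D|} .
\]
\end{lemma}

\begin{proof}
By inclusion--exclusion, $f$ is a linear combination of indicators of boxes $B=\prod_iI_i$, each of which is the intersection of $[0,1]^d$ with some rules. Suppose that $\Delta f(\x,\y)\ne0$ with $\x,\y\in D$. Then one of these boxes satisfies
\[
\Delta\ind B(\x,\y)=\prod_i\big(\ind{I_i}(x_i)-\ind{I_i}(y_i)\big)\ne0 .
\]
Each $I_i$ thus contains exactly one of $x_i$ and $y_i$; call it $v_i$. The vertex $\mathbf v=(v_i)$ belongs to $B$, so $B(\mathbf v)\subseteq B$. The $i$th side of $B(\mathbf v)$ contains $v_i$ and misses a point within $\eps$ of $v_i$. Hence $\mathbf v\in G_\eps$.

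Consequently $\Delta F=\Delta(F-f)$ unless one of the $2^d$ vertices is in $G_\eps$. Each vertex is uniform on $D$, so this exception has probability at most $2^d|G_\eps\cap D|/|D|$. On the exceptional event we use $|\Delta F|\le2^d$.
\end{proof}

\subsection{Approximation error}\label{sec:approx}

A subset of a product of $d$ sets is a \emph{$j$-cylinder} if membership does not depend on the $j$th coordinate. We use the hypergraph removal lemma \citep{Rodl04,Nagle06,Gowers07} in the form given by \citet{Tao06}.

\begin{theorem}[Removal lemma]\label{th:removal}
For every $\eta>0$ there is $\delta=\delta(d,\eta)>0$ with the following property. Let $W$ be a product of $d$ finite nonempty sets, and let $T_j\subseteq W$ be a $j$-cylinder for $1\le j\le d$. If $\#\bigcap_jT_j\le\delta\,\#W$, then there are $j$-cylinders $T'_j$ with $\#(T_j\setminus T_j')\le\eta\,\#W$ and $\bigcap_jT'_j=\emptyset$.
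\end{theorem}

The following consequence uses the same idea as the deduction of the multidimensional Szemer\'edi theorem from removal \citep{Solymosi04,Gowers07}.

\begin{lemma}\label{lem:removal}
Let $H$ be a cube of side $h$, and let $T=\bigcap_jT_j$, where $T_j$ is a $j$-cylinder of $H$ and a finite union of boxes. Let $\Lambda$ be a measurable set that meets every axis-parallel line in length at most $w$. If $|T|\le\delta(d,\eta)h^d$, then $|T\cap\Lambda|\le d\eta wh^{d-1}$.
\end{lemma}

\begin{proof}
Cut $H$ into $R^d$ equal open cubes and let $T_j^R$ be the union of those contained in $T_j$. This is a discrete $j$-cylinder, and $\bigcap_jT_j^R\subseteq T$. By Theorem~\ref{th:removal}, $\bigcap_jT_j^R$ is covered by the $d$ cylinders $T_j^R\setminus T'_j$. Each has a base of area at most $\eta h^{d-1}$, so it meets $\Lambda$ in volume at most $\eta wh^{d-1}$. Finally $|T\setminus\bigcap_jT_j^R|\to0$ as $R\to\infty$.
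\end{proof}

\begin{proposition}\label{prop:thick}
Let $d\ge3$, let $g^*$ have an edge at $\z$, and let $U$ be a small enough closed cube centered at $\z$. There is $c_0\in(0,1)$ such that the following holds whenever $0<\eps\le c_0$ and $b(\C)\le c_0\eps$.
\begin{enumerate}
\item $|G_\eps\cap U|\ge c_0\eps$.
\item Let $\eps\le h\le c_0$. If $m(\C)\le c_0\eps^{-1}h^{2-d}$, or if all rules have length at most $d-1$, then $|G_\eps\cap U|\ge c_0h$.
\end{enumerate}
\end{proposition}

\begin{proof}
The constant $c_0$ is chosen last, and the other constants do not depend on it.

\emph{Step 1: geometry of the edge.} Let $\nu=\nabla\Phi(\z)$ and $F_0(\uu)=\ind{\{\nu\cdot\uu>0\}}$ on $D_0=[-\frac12,\frac12]^d$. Since no $\nu_i$ is zero, some box inside $D_0$ has $\nu\cdot\uu>0$ at one vertex and $\nu\cdot\uu<0$ at all the others. This is an open condition, so $\iota_{D_0}(F_0)>0$.

Let $D\subseteq U$ be a cube centered on $\{\Phi=0\}$. After rescaling $D$ to $D_0$, the $L^1$ distance between $g^*$ and $g_0(\z)+g_1(\z)F_0$ tends to zero as $U$ shrinks, uniformly in $D$. We may thus fix $U\subset(0,1)^d$ and $\iota_0>0$ such that $\iota_D(g^*)\ge\iota_0$ for all these cubes, and such that the partial derivatives of $\Phi$ are bounded away from zero on $U$. Then, for all $w>0$,
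\begin{equation}\label{eq:lines}
\text{each axis-parallel line meets }U\cap\{|\Phi|\le w\}\text{ in length at most }Cw .
\end{equation}
Near $\z$ the set $\{\Phi=0\}$ is a graph. For small $\eps$ we can therefore center on it at least $c\eps^{1-d}$ disjoint open cubes of side $\eps$ inside $U$. Their union $\Lambda$ satisfies $|\Lambda|\ge c\eps$, and $|\Phi|\le C\eps$ on $\Lambda$.

\emph{Step 2: corners along the edge.} Apply Lemma~\ref{lem:corner} to each of these cubes, with $F=g^*$ and with $f$ attaining $b(\C)$. Averaging, and using (H3) and the Cauchy--Schwarz inequality, we get
\[
\iota_0\le C\big(b(\C)/|\Lambda|\big)^{1/2}+4^d\,|G_\eps\cap\Lambda|/|\Lambda| .
\]
For small $c_0$ the first term is at most $\iota_0/2$. Hence
\begin{equation}\label{eq:layer}
|G_\eps\cap\Lambda|\ge c_1\eps
\end{equation}
for a constant $c_1>0$, which proves Part~1.

\emph{Step 3: most witnesses cross a whole block.} After increasing $h$ by a factor at most two, we may cut $U$ into cubes of side $h$, called blocks. The blocks that meet $\Lambda$ lie in $\{|\Phi|\le Ch\}$, so by \eqref{eq:lines} there are at most $Ch^{1-d}$ of them. A rule \emph{spans} a block in direction $j$ if its $j$th side contains that of the block. Since $U$ is interior and $\eps$ is small, a side equal to $[0,1]$ has no endpoint within $\eps$ of the corresponding coordinate of a point of $U$. In particular, all witnesses for points of $U$ are rules.

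Let $\Lambda_0$ be the set of $\x\in\Lambda$ that have, for some $i$, an $i$-witness $\rr$ spanning the block of $\x$ in no direction $j\ne i$. Fix $i$ and $\rr$. Then $x_i$ lies in a set of length at most $2\eps$. For each $j\ne i$, the coordinate $x_j$ lies in the $j$th side of $\rr$ and within $h$ of one of its endpoints, hence in a set of length at most $2h$. We integrate one of the latter coordinates using \eqref{eq:lines}, and sum over $i$ and $\rr$:
\[
|\Lambda_0|\le d\,m(\C)\cdot2\eps\cdot(2h)^{d-2}\cdot C\eps .
\]
Under the assumed bound on $m(\C)$, this is at most $Cc_0\eps\le c_1\eps/4$. If instead all rules have length at most $d-1$, then every $i$-witness has a side $[0,1]$ in some direction $j\ne i$, so $\Lambda_0$ is empty.

\emph{Step 4: removal.} Fix a block $H$. For $j\ne i$, let $T_{ij}$ be the set of $\x\in H$ that have an $i$-witness spanning $H$ in direction $j$. It is a $j$-cylinder of $H$ and a finite union of boxes. For each map $\pi$ from $\{1,\dots,d\}$ to itself with no fixed point, put $T_\pi=\bigcap_iT_{i,\pi(i)}$. Grouping the factors according to $\pi(i)$ shows that $T_\pi$ has the form required in Lemma~\ref{lem:removal}. By the description of $G_\eps$ through witnesses, up to null sets,
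\[
(G_\eps\cap\Lambda\cap H)\setminus\Lambda_0\ \subseteq\ \bigcup_\pi T_\pi\ \subseteq\ G_\eps\cap H .
\]

Call $H$ \emph{rich} if $|G_\eps\cap H|>\delta(d,\eta)h^d$. If $H$ is not rich, Lemma~\ref{lem:removal} applies to each $T_\pi$ with $w=C\eps$. The set on the left then has volume at most $C\eta\eps h^{d-1}$. Summed over all blocks that meet $\Lambda$ and are not rich, this is at most $C\eta\eps$. Fix $\eta$ so that this sum is at most $c_1\eps/4$.

By \eqref{eq:layer}, the rich blocks then contain a part of $\Lambda$ of volume at least $c_1\eps/2$. By \eqref{eq:lines}, one block contains at most $C\eps h^{d-1}$ of it. There are thus at least $ch^{1-d}$ rich blocks, and $|G_\eps\cap U|\ge c\,\delta(d,\eta)\,h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:geo}]
Write $m,N,b$ for $m(\C),N(\C),b(\C)$. Parts~1 and~2 are trivial if $b>c_0^2$. Otherwise take any $\eps\in(0,c_0]$ with $b\le c_0\eps$, and put $h=(c_0/(m\eps))^{1/(d-2)}$. Proposition~\ref{prop:thick}(1) and \eqref{eq:cell} give $N\ge c\eps^{1-d}$. We claim that also
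\begin{equation}\label{eq:two}
m\ge c/\eps\qquad\text{and}\qquad N\ge c\,h\,\eps^{-d}.
\end{equation}

Suppose first that $h\le c_0$. The first inequality then follows from the definition of $h$. The second follows from $N\ge c\eps^{1-d}$ if $h<\eps$, and from Proposition~\ref{prop:thick}(2) and \eqref{eq:cell} if $h\ge\eps$. If $h>c_0$, that proposition applies with $c_0$ in place of $h$ and gives $|G_\eps|\ge c_0^2$. Then \eqref{eq:faces} gives $m\ge c/\eps$, so $h\le C$, and \eqref{eq:cell} gives $N\ge c\eps^{-d}$. This proves \eqref{eq:two}.

It follows that $mN^{d-2}\ge c\eps^{-1-d(d-2)}=c\eps^{-(d-1)^2}$. The bound $m\ge c/\eps$ excludes $b=0$, so we may take $\eps=b/c_0$. This proves Part~1. For Part~2, use Proposition~\ref{prop:thick}(2) with $h=c_0$, and then \eqref{eq:cell}.

For Part~3, note that the means of $g^*$ on two adjacent dyadic cubes differ by at most the sum of the two oscillations. By \eqref{eq:V}, the dyadic averages of $g^*$ have total variation at most $2dV$. They converge to $g^*$ in $L^1$, so the variation measure $\mu$ of $g^*$ on $(0,1)^d$ has mass at most $2dV$.

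Put $h=L\eps$. Starting from $[0,1]^d$, split a cube $D$ into $2^d$ children whenever $\mathrm{side}(D)\,\omega_D(g^*)>h$. Only cubes of side $w>h$ can be split, and by \eqref{eq:V} at most $Vw^{2-d}/h$ cubes of side $w$ are. Since $d\ge3$, summing over $w$ shows that the tree has at most $Ch^{1-d}$ nodes. Now put an $L$-grid on every leaf. The result is a nested grid with at most $CLh^{1-d}$ rules and $CL^dh^{1-d}$ cells, as required. Its cells have side at least $\eps$.

On a cube of side $w$, the Poincar\'e inequality bounds the $L^1$ distance between $g^*$ and its mean by $Cw$ times the $\mu$-measure of the interior \citep{Ambrosio00}. The squared error on a leaf $D$ is therefore at most
\[
C\,\omega_D(g^*)\,\frac{\mathrm{side}(D)}L\,\mu(\mathrm{int}\,D)\le C\eps\,\mu(\mathrm{int}\,D).
\]
Summing over the leaves gives $b(\C)\le C\eps$.
\end{proof}

To prove Remark~\ref{rem:additive}, take $\eps=c\,m^{-1/(d-1)}$ in Step~1, with $c$ small. At least half of the cubes forming $\Lambda$ contain no vertex of the $m$ boxes. On each of them $\Delta f=0$, so the mean of $|g^*-f|$ is at least $2^{-d}\iota_0$. Hence $\ell(f)\ge c\eps$.

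\subsection{Estimation error}

We now show that corners force estimation error, even when the rules are tuned to the noise. Let $\mathbb F_{n,m}$ be the set of collections of at most $m$ closed boxes with endpoints in $n^{-5}\mathbb Z$. Then $\log\#\mathbb F_{n,m}\le Cm\log n$.

\begin{proposition}\label{prop:estim}
Let $1\le m\le n$, and let $|g^*|\ge\zeta>0$ on a measurable set $U$. With probability at least $1-Cn^{-3}$ the following holds. For every collection $\C$ of at most $m$ rules there is $\C'\in\mathbb F_{n,m}$, whose maximal rule length is no larger, such that for all $\eps>0$
\[
\ell(g_{n,\C})+Cn^{-4}\ge\max\Big\{b(\C'),\ \frac{c\,|G_\eps(\C')\cap U|}{\max\{1,n\eps^d\}}-\frac{Cm\log n}n\Big\}.
\]
The constants depend on $g^*$ and $U$ only through $\zeta$.
\end{proposition}

\begin{proof}
\emph{A fixed collection.} For a cell $A$ of $\C'$, let $n_A$ be its number of observations and $w_A=\min\{\Q(A\cap U),1/n\}$. By \eqref{eq:cell} and (H3),
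\begin{equation}\label{eq:S}
S:=\sum_Aw_A\ge\frac{c\,|G_\eps(\C')\cap U|}{\max\{1,n\eps^d\}} .
\end{equation}
Let $\bar Z_k$ be the mean of $k$ copies of $Z$. For every $v\in\Rset$ we have $\E(\bar Z_k-v)^2=\sigma^2/k+v^2$ and $\E(\bar Z_k-v)^4\le C(k^{-2}+v^4)$. By the Paley--Zygmund inequality there is $\pi_0>0$ such that
\[
\Pr\big((\bar Z_k-v)^2\ge\sigma^2/(2k)\big)\ge\pi_0\qquad\text{for all }k\ge1,\ v\in\Rset .
\]

Given the design, the losses $\ell_A=\int_A(g_{n,\C'}-g^*)^2d\Q$ are independent. If $n_A=0$ or $A$ is uncovered, then $\ell_A\ge\zeta^2w_A$. Otherwise, Jensen's inequality shows that $\ell_A$ is at least $\Q(A)$ times the squared distance between the mean noise in $A$ and a number determined by the design. If also $n_A\le2n\Q(A)$, it follows that $\ell_A\ge\sigma^2/(4n)$ with conditional probability at least $\pi_0$. Put $\gamma=\min\{\zeta^2,\sigma^2/4\}$. Using $1-e^{-v}\ge v/2$ on $[0,1]$, we obtain
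\[
\E\big[e^{-n\ell(g_{n,\C'})/\gamma}\,\big|\,\X_1,\dots,\X_n\big]\le\prod_A\Big(1-\frac{\pi_0}2\,nw_A\ind{\{n_A\le2n\Q(A)\}}\Big).
\]

Each factor is a nonnegative nondecreasing function of $n_A$. Multinomial counts are negatively associated \citep{JoagDev83}, so the expectation of this product is at most the product of the expectations. Each indicator has mean at least $1/2$ by Markov's inequality. Therefore
\begin{equation}\label{eq:laplace}
\E\,e^{-n\ell(g_{n,\C'})/\gamma}\le e^{-\pi_0nS/4}.
\end{equation}
By Markov's inequality and a union bound, with probability at least $1-n^{-3}$, all $\C'\in\mathbb F_{n,m}$ satisfy $\ell(g_{n,\C'})\ge\gamma\pi_0S/4-Cm\log n/n$. They also satisfy $\ell(g_{n,\C'})\ge b(\C')$.

\emph{Rounding.} With probability at least $1-Cn^{-3}$, on each axis no observation lies on $n^{-5}\mathbb Z$ and no interval of this grid contains two observations. Given $\C$, keep the endpoints that are on the grid. Move every other endpoint to an adjacent grid point, chosen so that the corresponding inequality keeps its truth value at all observations. Close the boxes and discard the empty ones. This defines $\C'$.

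No observation has changed its membership in a rule, and neither has any point outside a set of volume $2dmn^{-5}$. The two estimators agree outside that set, so their excess risks differ by at most $Cn^{-4}$.
\end{proof}

For the largest budgets we use the classical minimax bounds, whose proof is recalled in the appendix.

\begin{proposition}\label{prop:classical}
Every estimator has maximal expected excess risk at least $cn^{-1/d}$ over the nondecreasing functions of $\Vcl$. Under (H4), it has maximal expected excess risk at least $cn^{-\rho^*}$ over $\Nik^s_p$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:edge}]
\emph{Part 1.} Let $\eps$ be a power of $1/2$ between $C_1n^{-\rho_{\rm e}(a)}$ and twice that number, where $C_1\ge1$ is a constant. Then $n\eps^d\ge1$. Let $L$ be the largest power of two not exceeding $\min\{1/\eps,n\eps^d\}$. The nested grid built for Theorem~\ref{th:geo}(3) has cells of volume at least $1/n$, and $b(\C)+N(\C)/n\le C\eps$. Its number of rules is at most
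\[
C\max\big\{\eps^{-1},\ n^{2-d}\eps^{-(d^2-d-1)}\big\}\le Cn^a/C_1,
\]
which is at most $m$ for $C_1$ large. Proposition~\ref{prop:oracle} concludes.

\emph{Part 2.} If $a\le1/(d+1)$, then $\rho_{\rm e}(a)=a$ and the bound $b(\C)\ge c/m$ suffices. Let $1/(d+1)<a<1-1/d$ and $\eps=n^{-\rho_{\rm e}(a)}$. In this range
\[
\frac1{d+1}<\rho_{\rm e}(a)<\frac1d\qquad\text{and}\qquad n^a=\eps^{-1}(n\eps^{d+1})^{2-d}.
\]
With $h=c_0n\eps^{d+1}$ and $n$ large, we thus have $\eps\le h\le c_0$ and $m\le c_0\eps^{-1}h^{2-d}$. By Proposition~\ref{prop:thick}, every $\C'\in\mathbb F_{n,m}$ satisfies $b(\C')>c_0\eps$ or
\[
\frac{|G_\eps(\C')\cap U|}{\max\{1,n\eps^d\}}\ge\frac{c_0h}{n\eps^d}=c_0^2\eps .
\]
Since $1-a>1/d$, we have $m\log n/n=o(\eps)$. Proposition~\ref{prop:estim} gives the result.

\emph{Part 3.} Argue in the same way with $\eps=n^{-1/(d+1)}$ and $h=c_0$, using the case of short rules in Proposition~\ref{prop:thick}. Here $m\log n/n=o(\eps)$ because $a<d/(d+1)$. Combine the resulting bound $c\eps$ with $b(\C)\ge c/m$.

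\emph{Part 4.} For $a<1-1/d$, apply Part~2 to $g^*=\frac14+\frac14\ind{\{x_1+\dots+x_d>d/2\}}$. For larger $a$, use Proposition~\ref{prop:classical}. The upper bound is Part~1.
\end{proof}

\subsection{Besov balls}\label{sec:besov}

We prove Theorem~\ref{th:besov}. Until the last paragraph, $p<2$. Put $a^*=1-\rho^*$ and
\[
E(q)=\min\{q^{-sp},\,q^{-t}m^{-\kappa}\}.
\]
This is the order of the error at resolution $1/q$ that can remain after $m$ cubes of that size have been refined. For $a\ge a^*$ we have $\rho(a)=\rho^*$. By Proposition~\ref{prop:classical} and the monotonicity of $\mathbb T_{n,m}$ in $m$, it suffices to prove the upper bound for $a\le a^*$ and the lower bound for $a<a^*$.

\emph{The critical resolution.} We define two numbers $q_0$ and $q_1$, with $1\le q_0\le m$, such that
\begin{gather}
\sup_{q\ge q_0}E(q)+q_0^d/n\le Cn^{-\rho(a)},\label{eq:q0}\\
E(q_1)\ge cn^{-\rho(a)},\qquad\text{and}\qquad q_1\ge m\ \text{ or }\ q_1^d/n\ge E(q_1).\label{eq:q1}
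\end{gather}

If $t\ge0$, then $E$ is nonincreasing. Let $q_*$ solve $E(q_*)=q_*^d/n$, and take $q_0=q_1=\min\{m,q_*\}$. Then $E(q_1)=\min_{q\le m}\max\{E(q),q^d/n\}$. Minimizing separately for the two terms of $E$ gives the orders $n^{-\rho_1(a)}$ and $n^{-\rho_2(a)}$.

If $t<0$, then $E$ increases up to $q'=m^{1/(d-sp)}$ and equals $q^{-sp}$ afterwards. Put $q''=\min\{m,n^{1/(sp+d)}\}$ and $q_1=\max\{q',q''\}$, so that $E(q_1)=q_1^{-sp}\asymp n^{-\rho(a)}$. Take $q_0=q''$ if $q''\ge q'$, and $q_0=1$ otherwise.

When $a<a^*$, the ratio $q_1^d/m$ is at least a positive power of $n$. This is clear if $q_1=m$, or if $t<0$ and so $q_1\ge q'$. If $q_1=q_*$, it holds because $E(m^{1/d})=m^{-2s/d}$ exceeds $m/n$ by a positive power of $n$.

\emph{Upper bound.} For $q$ a power of two, let $\Pi_q$ denote averaging on the dyadic cubes of side $1/q$. By Jensen's inequality,
\[
\|g^*-\Pi_qg^*\|_p^p\le q^d\int_{\|\uu\|_\infty\le1/q}\|g^*(\cdot+\uu)-g^*\|_p^p\,d\uu\le Cq^{-sp}.
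\]
For such a cube $D$, let $\alpha_D$ be the maximum of $|\Pi_{2q}g^*-\Pi_qg^*|$ on $D$. Then $\alpha_D\le1$ and $\sum_D\alpha_D^p\le Cq^{d-sp}$. Mark the $M$ cubes with the largest $\alpha_D$, or all cubes if there are fewer. The others satisfy $\alpha_D^p\le Cq^{d-sp}/M$. Since $\kappa p=2-p$,
\begin{equation}\label{eq:stechkin}
q^{-d}\sum_{D\text{ unmarked}}\alpha_D^2\le C\min\{q^{-sp},\,q^{-t}M^{-\kappa}\}.
\end{equation}

Let $\bar q$ be the largest power of two with $\bar q^d\le n$. After dividing $q_0$ by a bounded factor, we may assume that it is a power of two not exceeding $\min\{\bar q,m/(2d)\}$. Start with the regular $q_0$-grid. At every resolution $q_0\le q<\bar q$, mark $M=\lfloor m/(2d\log_2^2n)\rfloor$ cubes. Split each marked cube into $2^d$ children, together with its ancestors of side at most $1/q_0$. This gives a member $\C$ of $\mathbb T_{n,m}$ with at most $q_0^d+Cm$ cells.

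The differences $(\Pi_{2q}g^*-\Pi_qg^*)\ind D$ are orthogonal, and boundedness gives $\|g^*-\Pi_{\bar q}g^*\|_2^2\le Cn^{-sp/d}$. By \eqref{eq:stechkin},
\[
b(\C)+\frac{N(\C)}n\le C(\log n)^3\sup_{q\ge q_0}E(q)+Cn^{-sp/d}+\frac{q_0^d+Cm}n .
\]
We have $sp/d\ge\rho^*$ and $m/n\le n^{-\rho^*}$. The upper bound now follows from \eqref{eq:q0} and Proposition~\ref{prop:oracle}.

\emph{Lower bound.} Let $\psi(\x)=\prod_i\sin(2\pi x_i)$ on $[0,1]^d$, extended by zero. For a cube $D$ of the regular grid of side $1/q$, let $\psi_D$ be its rescaled copy on $D$. For a set $\mathcal K$ of $K$ such cubes, with $q^{d-sp}\le K\le q^d$, put
\begin{equation}\label{eq:bumps}
g^*=\frac14+\beta\sum_{D\in\mathcal K}\psi_D,\qquad\beta=c_2\,q^{-s}(q^d/K)^{1/p}\le c_2 .
\end{equation}
Then $\|g^*(\cdot+\uu)-g^*\|_p\le C\beta(K/q^d)^{1/p}\min\{1,q\|\uu\|\}$. For a small constant $c_2$ we therefore have $g^*\in\Nik^s_p$ and $g^*\ge1/8$.

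The number $\iota_1=\iota_D(\psi_D)$ is positive and does not depend on $D$. Call $D$ \emph{exposed} by $\C'$ if $|G_{1/q}(\C')\cap D|\ge\iota_14^{-d}|D|/2$. Let $f$ be constant on the cells of $\C'$. Lemma~\ref{lem:corner}, applied to $\psi_D$ and $(f-\frac14)/\beta$, shows that
\begin{equation}\label{eq:unexposed}
\int_D(f-g^*)^2\ge c\beta^2q^{-d}\qquad\text{for every unexposed }D\in\mathcal K .
\end{equation}

Take $q=\lceil C_2q_1\rceil$ and $K=\lceil\max\{q^{d-sp},\log\#\mathbb F_{n,m}\}\rceil$, which is at most $q^d$ for large $n$. Draw $\mathcal K$ uniformly at random. If $\C'$ exposes at most $q^d/64$ cubes, it exposes at least half of $\mathcal K$ with probability at most $2^K64^{-K/2}=4^{-K}$. By a union bound we can fix $\mathcal K$ so that this happens for no such $\C'\in\mathbb F_{n,m}$. By \eqref{eq:unexposed}, every $\C'\in\mathbb F_{n,m}$ then satisfies
\[
b(\C')\ge c\beta^2Kq^{-d}\ge cq^{-t}K^{-\kappa}\ge\frac{cE(q_1)}{(\log n)^\kappa}
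\qquad\text{or}\qquad|G_{1/q}(\C')|\ge c_3,
\]
where $c_3=\iota_14^{-d}/128$.

Choose $C_2>4/c_3$. If $q_1\ge m$, then \eqref{eq:faces} rules out the second alternative. Otherwise $\min\{1,q^d/n\}\ge E(q_1)$ by \eqref{eq:q1}, while $m\log n/n=o(\min\{1,q^d/n\})$. In both cases Proposition~\ref{prop:estim}, with $U=[0,1]^d$, gives $R_n(m,\Nik^s_p)\ge cn^{-\rho(a)}/(\log n)^\kappa$.

\emph{The case $p\ge2$.} Here $\|g^*-\Pi_qg^*\|_2\le Cq^{-s}$. A regular grid with $q\asymp\min\{m,n^{1/(2s+d)}\}$ and Proposition~\ref{prop:oracle} give the upper bound. For the lower bound, use \eqref{eq:bumps} with $q=\lceil C_2m\rceil$ and $K=q^d$. By \eqref{eq:faces}, no collection of $m$ rules exposes more than $q^d/64$ cubes, so \eqref{eq:unexposed} gives $b(\C)\ge cm^{-2s}$. Proposition~\ref{prop:classical} supplies the other term.\qed

\section{Illustrations}\label{sec:illus}

\subsection{Nested grid algorithm}

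The minimizer in \eqref{eq:algo} is found by the dynamic program of \citet{Donoho97}, with an extra index for the budget. Every member of $\mathbb T_{n,m}$ has $m(\C)\le N(\C)\le n$, so we may assume $m\le n$.
\begin{enumerate}
\item For each of the at most $2n$ dyadic cubes $D$ of volume at least $1/n$, compute the residual sum of squares $\mathrm{RSS}(D)$ about the mean response in $D$.
\item From the smallest cubes upwards, and for $0\le k<m$, compute
\[
\Gamma(D,k)=\min\Big\{\mathrm{RSS}(D)+\lambda,\ \min_L\min_{(k_{D'})}\sum_{D'}\Gamma(D',k_{D'})\Big\}.
\]
Here $L\ge2$ is a power of two with $L^d\le n|D|$, the cubes $D'$ form the $L$-grid of $D$, and the integers $k_{D'}\ge0$ sum to at most $k-d(L-1)$.
\item Read off the nested grid that attains $\Gamma([0,1]^d,m-1)$.
\end{enumerate}
The inner minimum takes $O(L^dm^2)$ operations when the cubes $D'$ are added one at a time. Each cube has $O(\log n)$ ancestors, so the total cost is $O(nm^2\log n)$. The algorithm uses the normalization $|Y|\le1$, but no estimate of $\sigma^2$.

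\subsection{Examples in dimension three}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Class & Successive exponents & Breakpoints in $a$\\
\hline
Lipschitz & $2a,\ \frac25$ & $\frac15$\\
$\Nik^1_{3/2}$ & $\frac{3a}2,\ \frac13,\ \frac{1+a}4,\ \frac25$ & $\frac29,\ \frac13,\ \frac35$\\
Monotone, or $\Vcl$ & $a,\ \frac{1+a}5,\ \frac13$ & $\frac14,\ \frac23$\\
Bounded variation & $a,\ \frac14,\ \frac a2,\ \frac13$ & $\frac14,\ \frac12,\ \frac23$\\
\hline
\end{tabular}
\caption{\label{tab:d3}Exponent of the optimal risk with $n^a$ rules, as $a$ increases, for $d=3$.}
\end{table}

Table~\ref{tab:d3} evaluates the frontiers. On the Lipschitz class, $n^{1/5}$ rules give the minimax rate $n^{-2/5}$. The class $\Nik^1_{3/2}$ has the same minimax exponent, but requires $n^{3/5}$ rules. For bounded variation the frontier has a plateau: raising the budget from $n^{1/4}$ to $n^{1/2}$ gains at most a power of $\log n$.

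For a monotone function with an edge, $n^{1/4}$ overlapping rules give risk of order $n^{-1/4}$. By Remark~\ref{rem:additive}, a tree or a rule ensemble of the same size cannot do better than $n^{-1/8}$. Coverings keep a polynomial advantage for all $a<2/3$, and lose it exactly when the minimax rate is reached.

\section{Conclusion and perspectives}

The results confirm the proposal of \citet{Margot19} that overlap can save many rules, and they identify its limit. Under homogeneous smoothness, the saving costs no accuracy. For functions with edges, and on Besov balls with $p<2$, saving a power of $n$ in the number of rules costs a power of $n$ in the risk. On all these classes nested grids are optimal, up to logarithms when $p<2$.

The statistical lower bounds concern prediction by cell means. They do not apply to methods that pool or shrink the cells, although the bounds of Theorem~\ref{th:geo} on the number of cells hold whatever the fitting method. They do cover the suitable coverings of \citet{Margot19}. Nested grids, on the other hand, need not be suitable in that sense, since a rule may have a large variance while its cells have a small one.

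The constants supplied by the removal lemma are far too small for numerical use, and a proof of \eqref{eq:main} with reasonable constants would be useful. We have not determined the exact logarithmic factors in Theorem~\ref{th:besov}, nor the frontier on Besov balls with $p<2$ when the length of the rules is limited.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:oracle}}

Put $\ell_n(f)=\mathcal L_n(f)-\mathcal L_n(g^*)$ and $\theta=1/32$. For a fixed $f$ with $|f|\le1$, the variable $\xi=(Y-f(\X))^2-(Y-g^*(\X))^2$ satisfies $|\xi|\le4$, $\E\xi=\ell(f)$ and $\E\xi^2\le16\ell(f)$. The inequality $e^{-v}\le1-v+v^2$ for $|v|\le1$ gives
\begin{equation}\label{eq:bern}
\E\,e^{\theta n(\ell(f)/4-\ell_n(f))}\le e^{-\theta n\ell(f)/4}.
\end{equation}

Let $P$ be a dyadic partition with $N_P$ cells. For $A\in P$, let $\bar g_A$ be the $\Q$-mean of $g^*$ on $A$, and let $\tau_A=\max\{1,n\Q(A)\}^{-1/2}$. Let $\F_P$ be the set of functions that take on each $A$ one value in $(\bar g_A+\tau_A\mathbb Z)\cap[-1,1]$. There are at most three such values when $\tau_A=1$. Since $\ell(f)\ge\sum_A\Q(A)(f_A-\bar g_A)^2$,
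\[
\sum_{f\in\F_P}e^{-\theta n\ell(f)/4}\le\Big(3+\sum_{k\in\mathbb Z}e^{-\theta k^2/4}\Big)^{N_P}.
\]
Moreover $W_P=\sum_An_A\tau_A^2$ is a sum of $n$ independent variables in $[0,1]$, each of mean at most $N_P/n$. Hence $\E e^{W_P}\le e^{2N_P}$.

Write $\hat g=\hat g_{n,m}$, and let $\hat P$ be its partition, with $\hat N$ cells. Round each value of $\hat g$ towards $\bar g_A$ to obtain $\tilde g\in\F_{\hat P}$. Since $\hat g$ is a least squares fit,
\[
\ell(\hat g)\le2\ell(\tilde g)+2\hat N/n,\qquad\ell_n(\tilde g)\le\ell_n(\hat g)+W_{\hat P}/n .
\]

If random variables $T_j$ satisfy $\sum_j\E e^{T_j}\le1$, then $\E T_J\le0$ for any random index $J$, by Jensen's inequality. There are at most $4^N$ dyadic partitions with $N$ cells. Applying this remark to \eqref{eq:bern} and to $W_P$, after subtracting a large multiple of $N_P$, gives
\[
\E\big[\ell(\tilde g)/4-\ell_n(\tilde g)\big]\le C\,\E\hat N/n,\qquad\E W_{\hat P}\le C\,\E\hat N,
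\]
with absolute constants. Altogether $\E\ell(\hat g)\le8\,\E[\ell_n(\hat g)+\lambda\hat N/n]$ for $\lambda$ large enough.

Finally, fix $\C\in\mathbb T_{n,m}$ and let $f$ attain $b(\C)$. By \eqref{eq:algo}, the last bracket is at most $\ell_n(f)+\lambda N(\C)/n$, whose expectation is $b(\C)+\lambda N(\C)/n$.\qed

\subsection*{Proof of Proposition~\ref{prop:smooth}}

Moving the point slightly if necessary, we may assume that $g^*$ does not vanish there. Let $\nu$ be the gradient at this point and $U$ a small cube around it. Put $\eps=n^{-1/(d+2)}$, and fill at least half of $U$ with disjoint cubes $D$ of side $\eps$.

After rescaling $D$ to $D_0$ and multiplying by a constant of modulus one, $F=\exp(\mathrm ig^*/\eps)$ is uniformly close to $\exp(\mathrm i\nu\cdot\uu)$. The mixed difference of the latter is $\prod_j(e^{\mathrm i\nu_jx_j}-e^{\mathrm i\nu_jy_j})$, which is nonzero almost everywhere. So $\iota_D(F)\ge c$ if $U$ is small enough.

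Let $f$ attain $b(\C)$. The function $\exp(\mathrm if/\eps)$ is constant on cells and differs from $F$ by at most $|f-g^*|/\eps$. Averaging Lemma~\ref{lem:corner} over the cubes shows that $b(\C)\ge c\eps^2$ or $|G_\eps\cap U|\ge c$. In the second case, \eqref{eq:S}, \eqref{eq:laplace} and Jensen's inequality give $\E\,\ell(g_{n,\C})\ge c/(n\eps^d)=c\eps^2$.\qed

\subsection*{Proof of Proposition~\ref{prop:classical}}

We use Assouad's lemma \citep[Section~2.7]{Tsybakov09} in the following form. Suppose that a class contains $2^K$ functions obtained by making a binary choice on each of $K$ disjoint cubes. Suppose that changing one choice moves the function by at least $v$ in squared $L^2$ distance, and the law of $(\X,Y)$ by at most $C/n$ in squared Hellinger distance. Then the minimax risk is at least $cKv$.

For monotone functions, take the grid with $q=\lceil n^{1/d}\rceil$, indexed by $\{0,\dots,q-1\}^d$. Some value of the sum of the indices is taken by $K\ge q^{d-1}/d$ cubes. Give the value $1/4$ to cubes with a smaller sum, $1/2$ to cubes with a larger sum, and either value to each of these $K$ cubes. All resulting functions are nondecreasing. One change has squared Hellinger distance at most $Cq^{-d}$, and $Kv\ge c/q$.

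For $\Nik^s_p$, put arbitrary signs in front of the terms $\psi_D$ in \eqref{eq:bumps}. If $t\ge0$, take $q=\lceil n^{1/(2s+d)}\rceil$ and $K=q^d$. If $t<0$, take $q=\lceil n^{1/d}\rceil$ and $K=\lceil q^{d-sp}\rceil$. By (H4), one change has squared Hellinger distance at most $C\beta^2q^{-d}\le C/n$. In both cases $Kv\ge c\beta^2Kq^{-d}\ge cn^{-\rho^*}$.\qed

\end{document}
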